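\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm,geometry,microtype}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\lopt}{\lambda_{\mathrm{opt}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cp}{cap}

\begin{document}
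\title{Gradient-Informed Random Scans for Arbitrary Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The selection probabilities of a Gibbs sampler are usually designed from worst-case curvature bounds or from a Gaussian surrogate. We study a tempered variant of the single-site Gibbs sampler, in which a coordinate is selected more often when the corresponding partial derivative is large. For every log-concave target, including non-smooth and constrained ones, we determine its warm-start mixing time up to logarithmic factors. The answer is an eigenvalue computed from the covariance matrix and the mean conditional variances. With optimal weights, no target-reversible chain which moves one coordinate at a time is faster by more than logarithmic factors, whereas the Gibbs sampler with its best fixed scan can be slower by nearly a factor of the dimension. For gradient fields on any graph, with arbitrary convex potentials and hard constraints, there is a family of cluster moves for which the number of updates from a warm start is nearly linear in the number of edges. Throughout, the tuning parameters are taken as given.
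\end{abstract}

\maketitle

\section{Introduction}

A random-scan Gibbs sampler must decide how often to visit each coordinate. For Gaussian targets, its convergence rate is an explicit eigenvalue, attained by a linear function \cite{amit,robertssahu}. Chimisov, \L{}atuszy\'nski, and Roberts \cite{clr} use this formula as a surrogate when tuning the scan for other targets. Building on Ascolani, Lavenant, and Zanella \cite{alz}, Power \cite{power} proves that a scan $\theta$ contracts relative entropy at a rate $\lambda^{\star}_{\theta}$ when the non-separable part of the potential is smooth and strongly convex. He observes that maximising $\lambda_\theta^\star$ optimises a bound, which need not be the true rate.

This leaves two questions. How fast can coordinate-wise sampling be on a given log-concave target, and which scan achieves that speed? Curvature bounds cannot answer them when the potential has flat regions, kinks, or constraints which couple the coordinates. Much less is known in that setting. For the uniform law on a convex body in $\R^d$ which contains a unit ball and has Poincar\'e constant $C_{\mathrm P}$, Kook and Vempala \cite{kv} bound the relaxation time of the Gibbs sampler by $O(d^3C_{\mathrm P})$. This is a worst-case estimate, and it does not identify the rate for an individual target.

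We answer both questions for warm starts, up to logarithmic factors, under log-concavity alone. Linear test functions give an upper bound $\lambda_\theta$ on the rate, up to a constant. It has the same form as $\lambda^\star_\theta$, with the Hessian replaced by the inverse covariance and the smoothness constants by inverse mean conditional variances. Every fixed scan can miss this bound by a factor of order $d$. Our main result is that it is always attained, up to logarithms, by a scan which responds to the current gradient, with the conditional draws adjusted accordingly. On a polytope the rule is simple: the sampler sometimes jumps to the end of its chord, and then selects its next coordinate from the constraint it has reached.

The sampler is a weighted tempered Gibbs sampler in the sense of Zanella and Roberts \cite{zr}, with a particular choice of modified conditionals. Gradient-dependent changes of direction also occur in event-chain Monte Carlo and the coordinate sampler \cite{mkk,wurobert}, and moves between boundary points occur in shake-and-bake algorithms \cite{boender}. Our contribution is the two-sided analysis. Like \cite{kv}, it argues by duality from a solution of a divergence equation. The informed scan removes the need for that solution to vanish on the boundary, which is where the dimension is lost in \cite{kv}. The other ingredients are a trace inequality with dimension-free constants and the recently proved Kannan--Lov\'asz--Simonovits (KLS) theorem \cite{bkl,bk}.

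Our main application concerns gradient fields, for which single-site updates suffer from critical slowing down. Multigrid Monte Carlo removes this effect for Gaussian fields on grids \cite{gs,kms}. We obtain a nearly linear number of updates for arbitrary convex potentials on arbitrary graphs. This part also uses R\"acke's hierarchical decompositions \cite{racke} and the tensor estimate from the proof of the logarithmic Brunn--Minkowski inequality \cite{openai,lsx}.

Section~\ref{sec:setup} defines the sampler and the constant $\lambda_\theta$. Section~\ref{sec:results} gives the upper and lower bounds. Section~\ref{sec:examples} treats scan design and examples. The remaining proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} discusses costs and limitations.

\section{Informed scans and selection-adapted covariance}\label{sec:setup}

\subsection{Target distribution and directional roughness}

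The letters $c$ and $C$ denote positive universal constants, whose values may change between occurrences.

\medskip
\noindent\textbf{Assumption A.} The target is a probability density $\pi=\exp(-U)$ on $\R^d$, where $U:\R^d\to\R\cup\{+\infty\}$ is convex. Its covariance matrix is $\Sig$.
\medskip

For $z\neq0$, the distributional derivative $\partial_z\pi$ is a finite signed measure. Write $|\partial_z\pi|$ for its variation measure, and define the \emph{roughness}
\[
a(z):=|\partial_z\pi|(\R^d).
\]
If $U$ is finite, then $a(z)=\E_\pi|\partial_zU|$. If $\pi$ is uniform on a convex body $\mathcal K$ with outer normal $\mathbf n$, then $|\partial_z\pi|$ is surface measure weighted by $|\langle\mathbf n,z\rangle|/\mathrm{vol}(\mathcal K)$.

Fix non-zero directions $z_1,\ldots,z_M$ which span $\R^d$, and put $\partial_m:=\partial_{z_m}$ and $a_m:=a(z_m)$. The main case is $M=d$ with the coordinate directions. Let $\theta$ be a probability vector on $\{1,\ldots,M\}$; directions with $\theta_m=0$ are discarded. The ordinary Gibbs kernel $P^\theta$ selects $m\sim\theta$ and resamples from $\pi$ along the line $x+\R z_m$.

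\begin{defn}[Selection-adapted covariance constant]
The constant $\lambda_\theta$ is the largest $\lambda\geq0$ such that
\begin{equation}\label{eq:lambda}
\G_\theta:=\sum_{m=1}^M\frac{\theta_m}{a_m^2}\,z_mz_m^{\mathsf T}\succeq\lambda\Sig .
\end{equation}
We write $\lopt:=\max_\theta\lambda_\theta$.
\end{defn}

This constant is unchanged by rescaling the directions, or by applying one invertible linear map to both the target and the directions.

\subsection{The informed-scan sampler}

Define probability measures
\[
\nu_m:=\frac12\left(\pi+\frac{|\partial_m\pi|}{a_m}\right),\qquad \nu:=\sum_{m=1}^M\theta_m\nu_m,
\]
and functions $p_m:=\theta_m\,\mathrm d\nu_m/\mathrm d\nu$ and $h:=\frac12\,\mathrm d\pi/\mathrm d\nu\in[0,1]$. Where $U$ is differentiable,
\[
p_m(x)\propto\theta_m\left(1+\frac{|\partial_mU(x)|}{a_m}\right),\qquad
h(x)=\left(1+\sum_{m}\theta_m\frac{|\partial_mU(x)|}{a_m}\right)^{-1}.
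\]
An \emph{update} from $x$ selects $m$ with probability $p_m(x)$, and resamples from the conditional law of $\nu_m$ on $x+\R z_m$. We denote this kernel by $K$. An \emph{iteration} performs updates repeatedly, stopping after each one with probability $h$, evaluated at the new point. We denote its kernel by $Q^\theta$.

The conditional law is explicit. If $\rho(t)=\pi(x+tz_m)$, it is a mixture with weights proportional to $\int\rho$ and $2\sup\rho/a_m$. The first component is the usual Gibbs draw. The second draws a level $r$ uniformly from $(0,\sup\rho)$ and returns a uniformly chosen endpoint of the interval $\{\rho>r\}$. The normalising constant of $\pi$ is not needed.

For the uniform law on a polytope $\{\mathbf Ax\leq b\}$ with coordinate directions, interior points have $p_m=\theta_m$ and $h=1$. Points of the $j$th facet have $p_m\propto\theta_m|\mathbf A_{jm}|/a_m$ and $h=0$. Once these probabilities are tabulated, an update has the same cost as a Gibbs step.

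\section{Main results}\label{sec:results}

For a reversible kernel $P$, write $\Dir_P(f):=\frac12\E[(f(X_1)-f(X_0))^2]$ for its Dirichlet form at stationarity. If $P$ is $\pi$-reversible, its \emph{warm-start mixing time} is
\[
\tmix(P):=\min\left\{n:\ \|\mu P^n-\pi\|_{\mathsf{TV}}\leq\tfrac18\text{ for every probability measure }\mu\leq2\pi\right\}.
\]

\begin{thm}[Convergence of the informed scan]\label{thm:upper}
Suppose that Assumption~A holds and $\lambda_\theta>0$. Then $Q^\theta$ is $\pi$-reversible, and for every bounded $f$ and $0<s\leq1/2$,
\begin{equation}\label{eq:wpi}
\Var_\pi(f)\leq\frac{C\log^2(d/s)}{\lambda_\theta}\,\Dir_{Q^\theta}(f)+s\|f\|_\infty^2.
\end{equation}
Consequently, if $\mu\leq\omega\pi$ and $0<\varepsilon\leq1/2$, then $\chi^2(\mu(Q^\theta)^n\mid\pi)\leq\varepsilon$ whenever
\begin{equation}\label{eq:mixing}
n\geq\frac{C}{\lambda_\theta}\log^2\left(\frac{d\omega}{\varepsilon}\right)\log\left(\frac{\omega}{\varepsilon}\right).
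\end{equation}
The first $n$ iterations from $\mu$ use at most $2\omega n$ updates in expectation.
\end{thm}

The next result shows that $\lambda_\theta$ is the correct rate, and that it also limits other algorithms.

\begin{thm}[Matching lower bounds]\label{thm:lower}
Suppose that Assumption~A holds.
\begin{enumerate}
\item For every $\theta$, both $\tmix(Q^\theta)$ and $\tmix(P^\theta)$ are at least $c/\lambda_\theta$.
\item If $P$ is any $\pi$-reversible kernel, each of whose moves is parallel to one of $z_1,\ldots,z_M$, then $\tmix(P)\geq c/(\lopt\log^2(2M))$.
\end{enumerate}
\end{thm}

Thus, for every log-concave target and every $\theta$,
\[
\frac{c}{\lambda_\theta}\leq\tmix(Q^\theta)\leq\frac{C\log^2(2d)}{\lambda_\theta}.
\]
The second part of Theorem~\ref{thm:lower} allows state-dependent selection and arbitrary Metropolis proposals along the chosen line. The optimally weighted informed scan needs no more updates than any such chain, up to logarithms, on each individual target.

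\subsection{Comparison with curvature bounds}

For $X\sim\pi$, let $v(z)$ be the expected conditional variance of the position of $X$ on the line $X+\R z$, measured in units of $z$. For the $m$th coordinate direction, this is $\E[\Var(X_m\mid X_{-m})]$.

\begin{prop}[Interpretation and dominance]\label{prop:comparison}
Under Assumption~A, $1/3\leq a(z)^2v(z)\leq24$. For the coordinate directions, if $U\in C^2(\R^d)$ satisfies $\partial_m^2U\leq L_m$ and $\nabla^2U\succeq\lambda^\star_\theta\,\mathsf{diag}(L_m/\theta_m)$ with $\lambda_\theta^\star>0$, then $\lambda_\theta\geq\lambda_\theta^\star$.
\end{prop}

\begin{proof}
The first claim is part of Lemma~\ref{lem:width} below. For the second, $a_m^2\leq\E(\partial_mU)^2=\E\,\partial_m^2U\leq L_m$, and the Brascamp--Lieb inequality gives $\lambda_\theta^\star\Sig\preceq\mathsf{diag}(\theta_m/L_m)\preceq\G_\theta$.
\end{proof}

\begin{rem}\label{rem:robust}
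The proof of Theorem~\ref{thm:upper} uses only that $a_m\geq a(z_m)$. Any upper bounds on the roughness may therefore be used, provided that the same values enter the sampler and \eqref{eq:lambda}. The measures $\nu_m$ then have mass at most one.
\end{rem}

\section{Scan design and statistical examples}\label{sec:examples}

\subsection{Scan optimisation}

Substituting $\gamma_m=\theta_m/(\lambda a_m^2)$ in \eqref{eq:lambda} gives the semidefinite programme
\begin{equation}\label{eq:sdp}
\lopt^{-1}=\min_{\gamma\geq0}\left\{\sum_m\gamma_ma_m^2:\ \sum_m\gamma_mz_mz_m^{\mathsf T}\succeq\Sig\right\},
\end{equation}
whose solution yields an optimal scan $\theta_m\propto\gamma_ma_m^2$. This has the form of the Gaussian design problems in \cite{clr,power}. It now describes the true warm-start rate, up to logarithms, for every log-concave target.

\begin{cor}[Convex bodies]
Let $\pi$ be uniform on a convex body $\mathcal K$ which contains a unit ball. For the coordinate directions and $\theta_m\propto a_m^2$,
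\[
\tmix(Q^\theta)\leq Cd^2\|\Sig\|_{\mathrm{op}}\log^2(2d).
\]
\end{cor}

\begin{proof}
Here $\lambda_\theta^{-1}=\|\Sig\|_{\mathrm{op}}\sum_ma_m^2$. By Minkowski's inequality, $(\sum_ma_m^2)^{1/2}$ is at most the ratio of the surface area of $\mathcal K$ to its volume. The divergence theorem, applied about the centre of the ball, bounds this ratio by $d$.
\end{proof}

From a warm start, axis-parallel moves thus match the bound of \cite{kv} for hit-and-run with uniformly random directions, up to logarithms.

\subsection{A model on which every fixed scan is slow}

For $k\geq2$, consider the hierarchical model
\[
x_1,\ldots,x_k\overset{\mathrm{iid}}{\sim}\mathcal N(0,1),\qquad y_i=\bar x+\xi_i,\qquad \xi_1,\ldots,\xi_k\overset{\mathrm{iid}}{\sim}\mathsf{Unif}[-1,1],
\]
where $\bar x$ is the average of the $x_j$ and $\xi$ is independent of $x$. The law $\pi$ of $(x,y)$ is log-concave in dimension $d=2k$.

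\begin{prop}[Separation from fixed scans]\label{prop:separation}
For the coordinate directions, $\tmix(Q^{\mathrm{unif}})\leq Cd\log^2d$, whereas $\tmix(P^\theta)\geq cd^2$ for every $\theta$.
\end{prop}

\begin{proof}
Since $y$ is an orthogonal projection of $x$ plus $\xi$, we have $\Sig\preceq3\I$. The roughness of each $y_i$ is one. In the independent variables $(x,\xi)$, increasing $x_j$ at unit speed decreases each $\xi_i$ at speed $1/k$. By the triangle inequality, the roughness of $x_j$ is at most two. Hence $\lambda_{\mathrm{unif}}\geq1/(12d)$, and Theorem~\ref{thm:upper} gives the first claim.

For the second, take $f=\sqrt k\,(\max_iy_i+\min_iy_i)/2$. This is the standard Gaussian $\sqrt k\,\bar x$ plus an independent variable, so its density is at most one. Updating $x_j$ does not change $f$. Updating $y_i$ resamples $\xi_i$, and if $\zeta=\max_{l\neq i}\xi_l$, then $\E(\xi_i-\zeta)_+^2=\E(1-\zeta)^3/6\leq Ck^{-3}$. The minimum behaves in the same way, so $\Dir_{P^\theta}(f)\leq Ck^{-2}$. Lemma~\ref{lem:slow} below completes the proof.
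\end{proof}

The mean $\bar x$ is trapped by the two extreme values of $y$, and a fixed scan rarely selects them. The informed scan tends to select one of them as soon as it obstructs a move.

\subsection{Gradient fields and order restrictions}

Take a simple graph with vertices $\{0,1,\ldots,d\}$ and $N$ edges, each given an orientation. Set $x_0=0$, and suppose that
\begin{equation}\label{eq:field}
\pi(x)\propto\exp\Big(-\sum_{e=(u,v)}V_e(x_u-x_v)\Big)
\end{equation}
defines a probability density, where each $V_e:\R\to\R\cup\{+\infty\}$ is convex. Examples include paired-comparison models, anisotropic total-variation denoising, isotonic regression, and random Lipschitz functions. Call an edge \emph{flat} if $V_e$ is affine on an interval and infinite outside it, and let $N_0$ be the number of edges which are not flat.

A \emph{hierarchy} is a rooted tree of vertex sets. Its root is the full vertex set, its leaves are the singletons, and every non-leaf set is partitioned by its two or more children. For each non-root set $S$, the \emph{cluster shift} $z_S\in\R^d$ has entries $\one_S(v)-\one_S(0)$. There are at most $2d$ such directions.

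\begin{thm}[Arbitrary convex gradient fields]\label{thm:field}
For every target of the form \eqref{eq:field}, there are a hierarchy of depth at most $C\log(d+1)$ and weights $\theta$ on its cluster shifts such that
\[
\lambda_\theta^{-1}\leq C(d+N_0)\log^8(d+1).
\]
If $N_0=0$, then, given the hierarchy and the numbers $\theta_S$ and $a(z_S)$, each update can be performed in $O(\sqrt N)$ arithmetic operations after $O(N\log(2N))$ operations of set-up.
\end{thm}

The bound does not depend on the potentials. Since $\lambda_\theta\leq3/d$ always (see Section~\ref{subsec:upper}), it is optimal up to logarithms whenever $N_0=O(d)$.

For example, the constraints $0\leq x_v\leq1$, together with $x_u\leq x_v$ for the cover relations of a partial order, are all flat. Sorting a uniform point of this polytope gives a uniform linear extension of the order. Given the tuning and a warm start, the sampler mixes in $\widetilde O(d\sqrt N)\leq\widetilde O(d^2)$ expected operations. The chain of Bubley and Dyer \cite{bd} takes $O(d^3\log d)$ steps, but needs neither tuning nor a warm start.

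\section{Proofs}\label{sec:proofs}

We use the KLS theorem \cite{bkl,bk} in the following two forms, which are equivalent by \cite{milman}. If $\rho$ is a log-concave probability density with covariance at most $3\I$, in any dimension, then
\begin{equation}\label{eq:kls}
\Var_\rho(g)\leq C\,\E_\rho|\nabla g|^2,\qquad \E_\rho|g-\E_\rho g|\leq C\,\E_\rho|\nabla g|
\end{equation}
for all smooth $g$.

\subsection{Slice widths}

Fix $z\neq0$ and write $a=a(z)$. Let $(X,Y)$ have the log-concave density $e^{-y}$ on $\{y>U(x)\}$, so that $X\sim\pi$. Let $W(x,y)$ be the length of the slice $\{t:U(x+tz)<y\}$. As the chord length of a convex set, $W$ is concave on $\{y>U(x)\}$. On each line parallel to $z$, choose measurably a mode of $\pi$, that is, a point in the closure of every non-empty slice. Let $Z(x)$ be the distance from $x$ to the mode on its line, in units of $z$.

\begin{lem}[Width estimates]\label{lem:width}
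For $0<s\leq1$ and integers $k\geq1$,
\begin{equation}\label{eq:width}
\E\left[\frac1{aW}\right]=\frac12,\qquad \E\left[\frac{\one\{aW\leq s\}}{aW}\right]\leq\frac s2,\qquad \E_\pi Z^k\leq\E W^k\leq(k+1)!\left(\frac2a\right)^k.
\end{equation}
Moreover, $a^{-1}\int Z^2\dd|\partial_z\pi|\leq8/a^2$, $1/3\leq a^2v(z)\leq24$, and $a^2\geq|z|^2/(3\|\Sig\|_{\mathrm{op}})$.
\end{lem}

\begin{proof}
Apply the layer-cake formula on each line. For $G\geq0$, it gives
\begin{equation}\label{eq:layer}
\int G\dd|\partial_z\pi|=\E\left[\frac{G(X^-)+G(X^+)}{W}\right],
\end{equation}
where $X^\pm$ are the endpoints of the slice through $(X,Y)$. Taking $G=1$ proves the first identity.

Put $\Phi(t):=\E[W^{-1}\one\{W>t\}]$ for $t\geq0$. In linear coordinates in which $z$ is the first basis vector, $\Phi(t)=\int\one\{W>t\}e^{-y}\dd x_{-1}\dd y$. It is non-increasing, and it is log-concave by Pr\'ekopa's theorem. Also $\Phi(0)=a/2$ and $\int_0^\infty\Phi=1$. Hence $\Phi$ lies first above and then below the density $(a/2)e^{-at/2}$, so
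\[
\E W^k=(k+1)\int_0^\infty t^k\Phi(t)\dd t\leq(k+1)!\,(2/a)^k.
\]
Write $\Phi(1/a)=e^{-\beta}\Phi(0)$. Log-concavity gives $1=\int\Phi\leq\frac12+e^{-\beta}/(2\beta)$, so $\beta\leq1$. Therefore $\Phi(s/a)\geq e^{-s}\Phi(0)$, which proves the second estimate.

Every point of a closed slice satisfies $Z\leq W$. This gives the third estimate and $v(z)\leq24/a^2$. With \eqref{eq:layer}, it also gives $\int Z^2\dd|\partial_z\pi|\leq2\E W\leq8/a$. Given its slice, $X$ is uniform, so Jensen's inequality yields $v(z)\geq\E W^2/12\geq1/(3a^2)$. Finally, $|z|^4v(z)\leq\Var\langle z,X\rangle\leq\|\Sig\|_{\mathrm{op}}|z|^2$.
\end{proof}

\subsection{A trace inequality}

By \eqref{eq:layer}, the measure $|\partial_z\pi|$ gives extra weight to narrow slices. The next lemma shows that a function cannot concentrate on these slices without having a large gradient.

\begin{lem}[Small values of a concave function]\label{lem:concave}
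Let $\rho$ be a log-concave probability density with covariance at most $3\I$. Let $w\geq0$ be concave on $\{\rho>0\}$, with $\rho(w\geq1)\geq1/2$. For smooth bounded $G\geq0$, $0<t<1$, $p\geq2$, and $q=p/(p-1)$,
\[
\E_\rho[G\one\{w<t\}]\leq t\left(\E_\rho G+Cp\|\nabla G\|_{L^q(\rho)}\right).
\]
\end{lem}

\begin{proof}
Let $\rho'$ be $\rho$ conditioned on $\{w\geq1\}$, so that $\rho'\leq2\rho$. We first bound the Wasserstein distance $\mathcal W_p(\rho,\rho')$. By \eqref{eq:kls}, $|\int g\dd(\rho'-\rho)|\leq C\E_\rho|\nabla g|$ for test functions $g$. The Hahn--Banach theorem gives a vector field $b$ with $|b|\leq C$ and $\rho'-\rho=-\dv(\rho b)$. The curve $\mu_r=(1-r)\rho+r\rho'$ thus solves the continuity equation with velocity $b\rho/\mu_r$, whose $L^p(\mu_r)$ norm is at most $C(1-r)^{1/p-1}$. Integrating this speed gives $\mathcal W_p(\rho,\rho')\leq Cp$ \cite[Theorem~8.3.1]{ags}.

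Let $T$ be the optimal map from $\rho$ to $\rho'$ for the cost $|x-y|^p$. Put $T_r=(1-r)\mathrm{Id}+rT$ and $\rho_r=(T_r)_\#\rho$. Almost everywhere, $T$ has an approximate differential which is diagonalisable with non-negative eigenvalues. The maps $T_r$ are essentially injective, and the change-of-variables formula applies to them; see \cite[Theorem~6.2.7 and the proof of Proposition~9.3.9]{ags}. Log-concavity of $\rho$ and the inequality $1-r+r\alpha\geq\alpha^r$ give
\[
\rho(T_rx)\det\mathrm DT_r(x)\geq\rho(x)^{1-r}\big(\rho(Tx)\det\mathrm DT(x)\big)^r\geq2^{-r}\rho(x).
\]
Hence $\rho_r\leq2^r\rho$. By concavity of $w$, the measure $\rho_t$ is carried by $\{w\geq t\}$. It follows that
\[
\E_\rho[G\one\{w<t\}]\leq\E_\rho G-2^{-t}\E_{\rho_t}G\leq t\,\E_\rho G+|\E_{\rho_t}G-\E_\rho G|.
\]
By H\"older's inequality, the last term is at most
\[
\int_0^t\mathcal W_p(\rho,\rho')\|\nabla G\|_{L^q(\rho_r)}\dd r\leq Ctp\|\nabla G\|_{L^q(\rho)}.\qedhere
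\]
\end{proof}

\begin{lem}[Trace inequality]\label{lem:trace}
Suppose that Assumption~A holds with $\Sig\preceq2\I$. For $z\neq0$, smooth bounded $\phi$, and $p\geq4$,
\[
\frac1{a(z)}\int\phi^2\dd|\partial_z\pi|\leq Cp^2\left(\E_\pi\phi^2+\E_\pi|\nabla\phi|^2+e^{-p}\|\phi\|_\infty^2\right).
\]
\end{lem}

\begin{proof}
Take $|z|=1$, so that $a^2\geq1/6$. Put $G=\phi^2$, $w=aW$, and $s=e^{-p}$. On an interval $[\alpha,\beta]$, one has $G(\alpha)+G(\beta)\leq\frac2{\beta-\alpha}\int_\alpha^\beta G+\int_\alpha^\beta|G'|$. Thus \eqref{eq:layer} gives
\[
\frac1a\int G\dd|\partial_z\pi|\leq2\E[G/w]+\sqrt6\,\E|\nabla G|.
\]
Pointwise,
\[
\frac1w\leq1+\int_s^1\one\{w<t\}\frac{\mathrm dt}{t^2}+\frac{\one\{w\leq s\}}{w}.
\]
By \eqref{eq:width}, $\mathbf P(w<1)\leq1/2$. Rescale $Y$ so that the covariance of $(X,Y)$ is at most $3\I$; this does not affect $G$. Lemma~\ref{lem:concave} and \eqref{eq:width} now yield
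\[
\E[G/w]\leq(1+p)\E G+Cp^2\|\nabla G\|_{L^q(\pi)}+s\|G\|_\infty .
\]
Finally, H\"older's inequality and $s^{-1/p}=e$ give, with all norms taken under $\pi$,
\[
\|\nabla G\|_1\leq\|\nabla G\|_q\leq2\|\nabla\phi\|_2\|\phi\|_2^{1-2/p}\|\phi\|_\infty^{2/p}\leq2e\|\nabla\phi\|_2\left(\|\phi\|_2+\sqrt s\|\phi\|_\infty\right).
\]
Combining these estimates proves the lemma.
\end{proof}

\subsection{Proof of the convergence result}\label{subsec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\lambda=\lambda_\theta$ and $Q=Q^\theta$. Rescale the directions and then change linear coordinates, so that
\begin{equation}\label{eq:normal}
\theta_m=\lambda a_m^2,\qquad\sum_mz_mz_m^{\mathsf T}=\I,\qquad\Sig\preceq\I.
\end{equation}
Lemma~\ref{lem:width} gives $a_m^2\geq|z_m|^2/3$. In particular, $\lambda=1/\sum_ma_m^2\leq3/d$.

Let $\Pi_m$ be conditional expectation under $\nu_m$, given the line parallel to $z_m$. Then $\int fKg\dd\nu=\sum_m\theta_m\int(\Pi_mf)(\Pi_mg)\dd\nu_m$. Hence $K$ is $\nu$-reversible and positive semidefinite, and
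\begin{equation}\label{eq:EK}
\Dir_K(F)=\sum_m\theta_m\inf_{c_m}\int(F-c_m)^2\dd\nu_m,
\end{equation}
where $c_m$ ranges over functions which are constant in direction $z_m$.

\smallskip
\emph{Step 1: a single update.} We show that, for bounded $F$ and $p\geq4$,
\begin{equation}\label{eq:Kwpi}
\Var_\pi(F)\leq Cp^2\lambda^{-1}\Dir_K(F)+de^{-p}\|F\|_\infty^2.
\end{equation}
By approximation in $L^2(\nu)$ and $L^2(\nu_m)$, it suffices to take $F\in C_c^\infty$ and bounded continuous $c_m$ in \eqref{eq:EK}. For $0<\eta\leq1$, let $\tilde\pi$ and $\tilde\nu_m$ be the convolutions of $\pi$ and $\nu_m$ with $\mathcal N(0,\eta\I)$. Then $\tilde\pi$ is smooth, positive, and log-concave, with covariance at most $2\I$. Its roughness in direction $z_m$ is at most $a_m$, and $2\tilde\nu_m\geq\tilde\pi+|\partial_m\tilde\pi|/a_m$. Put
\[
\mathcal V:=\Var_{\tilde\pi}(F),\qquad\mathcal D:=\sum_m\theta_m\int(F-c_m)^2\dd\tilde\nu_m.
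\]

Let $(H_t)$ be the Langevin semigroup of $\tilde\pi$, and set $u:=\nabla\int_0^1H_tF\dd t$. Then $-\dv(\tilde\pi u)=(F-H_1F)\tilde\pi$, and
\begin{equation}\label{eq:u}
\E_{\tilde\pi}|u|^2\leq\mathcal V,\qquad\E_{\tilde\pi}\|\mathrm Du\|_{\mathrm{HS}}^2\leq\mathcal V,\qquad|u|\leq\sqrt2\|F\|_\infty.
\end{equation}
The first bound follows from the spectral theorem. The second is the integrated Bochner inequality, since $\E_{\tilde\pi}(F-H_1F)^2\leq\mathcal V$. The third follows from $2t|\nabla H_tF|^2\leq H_t(F^2)$, which holds for convex potentials \cite[Theorem~4.7.2]{bgl}.

Put $u_m:=\langle u,z_m\rangle$. By \eqref{eq:normal}, $\dv(\tilde\pi u)=\sum_m\partial_m(\tilde\pi u_m)$, and the $m$th term integrates to zero along lines parallel to $z_m$. The Poincar\'e inequality in \eqref{eq:kls} therefore gives
\[
c\mathcal V\leq\int F(F-H_1F)\dd\tilde\pi=-\sum_m\int(F-c_m)\left(\tilde\pi\,\partial_mu_m+u_m\,\partial_m\tilde\pi\right)\mathrm dx.
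\]
Apply the Cauchy--Schwarz inequality, then $\theta_m=\lambda a_m^2$, $a_m^2\geq|z_m|^2/3$, and Lemma~\ref{lem:trace}:
\begin{align*}
c^2\mathcal V^2&\leq2\mathcal D\sum_m\frac1{\theta_m}\left[\E_{\tilde\pi}(\partial_mu_m)^2+a_m\int u_m^2\dd|\partial_m\tilde\pi|\right]\\
&\leq\frac{Cp^2\mathcal D}{\lambda}\sum_m\left[\E_{\tilde\pi}u_m^2+\E_{\tilde\pi}|\nabla u_m|^2+e^{-p}\|u_m\|_\infty^2\right]\\
&\leq\frac{Cp^2\mathcal D}{\lambda}\left(\mathcal V+de^{-p}\|F\|_\infty^2\right).
\end{align*}
The last line uses \eqref{eq:normal} and \eqref{eq:u}. Hence either $\mathcal V\leq de^{-p}\|F\|_\infty^2$ or $\mathcal V\leq Cp^2\mathcal D/\lambda$. Letting $\eta\downarrow0$ and minimising over the $c_m$ proves \eqref{eq:Kwpi}.

\smallskip
\emph{Step 2: a full iteration.} Run $K$ at stationarity and mark each state independently with probability $h$. Since $h\nu=\pi/2$, a marked state has law $\pi$. By Poincar\'e recurrence and Kac's formula, the waiting time to the next mark is finite and has mean at most two, and $Q$ preserves $\pi$. As $\mu Q^n\leq\omega\pi$, the claim on the number of updates follows.

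Regarding $h$ as a multiplication operator, $Q=\sum_{k\geq0}(K(1-h))^kKh$. Each term of $hQ$ is a palindromic product of positive semidefinite operators on $L^2(\nu)$, with an odd number of factors. Thus $Q$ is self-adjoint and positive semidefinite on $L^2(\pi)$.

For bounded $f$, put $F:=hf+(1-h)Qf$. Then $Qf=KF$, so $F-KF=h(f-Qf)$ and $f-F=(1-h)(f-Qf)$. Consequently,
\begin{equation}\label{eq:EQ}
\begin{aligned}
\Dir_Q(f)=2\int f(F-KF)\dd\nu&=2\Dir_K(F)+\E_\pi[(1-h)(f-Qf)^2]\\
&\geq2\Dir_K(F)+\E_\pi(f-F)^2.
\end{aligned}
\end{equation}
We have $\|F\|_\infty\leq\|f\|_\infty$ and $\Var_\pi(f)\leq2\Var_\pi(F)+2\E_\pi(f-F)^2$. Since $\lambda\leq3$, inequality \eqref{eq:Kwpi} with $p=4+\log(d/s)$ gives \eqref{eq:wpi}.

\smallskip
\emph{Step 3: convergence.} Let $f_n:=Q^n(\mathrm d\mu/\mathrm d\pi-1)$. Then $\|f_n\|_\infty\leq\omega$ and $\|f_0\|_2^2\leq\omega$. Positivity gives $\|f_{n+1}\|_2^2\leq\|f_n\|_2^2-\Dir_Q(f_n)$. By \eqref{eq:wpi},
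\[
\|f_n\|_2^2\leq s\omega^2+\omega\exp\left(-\frac{n\lambda}{C\log^2(d/s)}\right).
\]
Taking $s=\varepsilon/(2\omega^2)$ proves \eqref{eq:mixing}.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{lem}[A slow observable]\label{lem:slow}
If $P$ is $\pi$-reversible and the law of $f\in L^2(\pi)$ has density at most one, then $\tmix(P)\geq c/\Dir_P(f)$.
\end{lem}

\begin{proof}
Take the median of $f$ to be zero. At stationarity, $\E(f(X_n)-f(X_0))^2\leq2n\Dir_P(f)$, because $1-r^n\leq n(1-r)$ on $[-1,1]$. Hence
\[
\mathbf P\big(f(X_0)\geq0>f(X_n)\big)\leq\tfrac1{16}+512\,n\Dir_P(f),
\]
which is at most $1/8$ for $n\leq c/\Dir_P(f)$. Started from $\pi(\cdot\mid f\geq0)$, the chain then gives $\{f<0\}$ probability at most $1/4$, whereas $\pi$ gives it probability $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $\theta$, choose $b$ with $b^{\mathsf T}\Sig b=1$ and $b^{\mathsf T}\G_\theta b=\lambda_\theta$, and put $f(x)=\langle b,x\rangle$. Its law is log-concave with unit variance, so its density is at most one. Let $Z_m$ be the function $Z$ for the direction $z_m$. Lemma~\ref{lem:width} gives $\E_\pi Z_m^2\leq24/a_m^2$ and $\E_{\nu_m}Z_m^2\leq16/a_m^2$. Therefore $\Dir_{P^\theta}(f)\leq24\lambda_\theta$ and $\Dir_K(f)\leq16\lambda_\theta$.

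For bounded functions, \eqref{eq:EQ} and the Cauchy--Schwarz inequality give $\Dir_Q(f)^2\leq4\Dir_K(f)\Dir_K(F)\leq2\Dir_K(f)\Dir_Q(f)$. The resulting bound $\Dir_Q\leq2\Dir_K$ extends to linear functions by truncation. Lemma~\ref{lem:slow} proves the first part.

For the second, assign each non-zero move of $P$ to one direction, and let $\alpha_m$ be the stationary probability of a move in direction $z_m$. The length of such a move, in units of $z_m$, is at most $Z_m(X_0)+Z_m(X_1)$. Apply H\"older's inequality and \eqref{eq:width} with $k=\lceil2+\log M\rceil$. For every $b$,
\[
\Dir_P(\langle b,\cdot\rangle)\leq Ck^2\sum_m\alpha_m^{1-2/k}\frac{\langle b,z_m\rangle^2}{a_m^2}\leq Ck^2\sum_m\left(\alpha_m+\frac1M\right)\frac{\langle b,z_m\rangle^2}{a_m^2}.
\]
Take $\theta_m\propto\alpha_m+1/M$, and choose $b$ for this $\theta$ as above. The right-hand side is at most $Ck^2\lopt$, and Lemma~\ref{lem:slow} applies.
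\end{proof}

\subsection{A variance bound for facet forces}

To prove Theorem~\ref{thm:field}, we must bound the covariance in terms of the boundary measure. The next lemma is a local relative of the logarithmic Brunn--Minkowski inequality. The method of Steps~1 and~2, and in particular the tensor estimate \eqref{eq:tensor}, comes from \cite{openai}; see \cite{lsx} for centred bodies. We give the details in the form needed here.

\begin{lem}\label{lem:facet}
Let $\rho\propto e^{-\langle\beta,x\rangle}$ be a probability density on an intersection of finitely many distinct half-spaces $\{\langle b_j,x\rangle\leq c_j\}$ in $\R^n$. Let $s_j$ be the surface integral of $\rho/|b_j|$ over the $j$th face. If $|\eta_j|\leq1$ for all $j$, then
\[
\Var_\rho\Big(\sum_j\eta_js_j\langle b_j,X\rangle\Big)\leq n.
\]
\end{lem}

\begin{proof}
Let $\Sig$ be the covariance of $\rho$, and let $\ell_j:=c_j-\E\langle b_j,X\rangle>0$. The divergence theorem for $(x-\E X)\rho$ gives $\sum_js_j\ell_j=n$. We shall prove that
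\begin{equation}\label{eq:facet}
\sum_j\frac{s_j}{\ell_j}\langle b_j,v\rangle^2\leq v^{\mathsf T}\Sig^{-1}v\qquad\text{for all }v\in\R^n.
\end{equation}
For $y=\sum_j\eta_js_jb_j$, the Cauchy--Schwarz inequality then gives $\langle y,v\rangle^2\leq n\,v^{\mathsf T}\Sig^{-1}v$, and $v=\Sig y$ proves the lemma.

Define $\psi$ by $\psi''(r)=1/(1+e^{-r})$ and $\psi(-\infty)=\psi'(-\infty)=0$. For $\epsilon,\kappa>0$, we first work with the density proportional to $e^{-U}$, where
\[
U(x)=\langle\beta,x\rangle+\frac\epsilon2|x|^2+\sum_jV_j,\qquad V_j=\psi(r_j),\qquad r_j=\kappa(\langle b_j,x\rangle-c_j).
\]
Until the final limit, $\E$, $\Sig$, and $\ell_j$ refer to this density, and $\kappa$ is large enough that all $\ell_j>0$. Translate it to have mean zero.

The potential is smooth and strongly convex, with bounded Hessian. There is therefore a smooth convex $\varphi$, with bounded positive definite Hessian, such that $\nabla\varphi$ is a diffeomorphism of $\R^n$ carrying $e^{-\varphi}$ to this density; see \cite{cek,klartag} and \cite[Section~3.1]{lsx}. Put $\tau:=\nabla^2\varphi\circ(\nabla\varphi)^{-1}$ and $\delta_k:=-\partial_k+\partial_kU$. We sum over repeated coordinate indices. The tensor $\tau^{kl}\partial_l\tau^{ij}$ is fully symmetric, being a third derivative of $\varphi$, and the Stein identity $\delta_k\tau^{ik}=x^i$ holds \cite{fathi}. The operator
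\[
Au:=\delta_i(\tau^{ik}\partial_ku)=\langle x,\nabla u\rangle-\tr(\tau\nabla^2u)
\]
is symmetric, with Dirichlet form $\E\Gamma(u)$, where $\Gamma(u):=\langle\tau\nabla u,\nabla u\rangle$.

\smallskip
\emph{Step 1: the tensor estimate.} For $u\in C_c^\infty$, set $S:=\tau\nabla^2u$, $B:=S\tau$, $w^i:=\delta_kB^{ik}$, and $g:=\delta_iw^i$. The two properties of $\tau$ give $w=\tau\nabla(A-1)u$, and hence $g=A(A-1)u$. We claim that
\begin{equation}\label{eq:tensor}
\E g^2\geq\E\langle\nabla^2U\,w,w\rangle+\mathcal R,\qquad\mathcal R:=\E\tr(\nabla^2U\,B\tau^{-1}B).
\end{equation}
Apply $\partial_j\delta_k=\delta_k\partial_j+\partial_{jk}U$ to $g$, to $w$, and to $x^i=\delta_k\tau^{ik}$. Integration by parts gives
\begin{align*}
\E g^2&=\E\langle\nabla^2U\,w,w\rangle+\E\tr[(\mathrm Dw)^2],\\
\E\tr(\mathrm Dw\,S)&=\mathcal R+\E[\partial_jB^{ik}\,\partial_kS^j_i],\\
\E\tr(S^2)&=\mathcal R+\E[\partial_j\tau^{ik}\,\partial_k(S^2)^j_i].
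\end{align*}
The matrix $(\mathrm Dw-S)\tau$ is symmetric, so $\tr[(\mathrm Dw-S)^2]\geq0$. Thus $\E\tr[(\mathrm Dw)^2]\geq\mathcal R+\E\Xi$, where
\[
\Xi:=2\,\partial_jB^{ik}\,\partial_kS^j_i-\partial_j\tau^{ik}\,\partial_k(S^2)^j_i.
\]
This scalar is invariant under linear changes of coordinates. At a given point, take $\tau=\I$ and $\nabla^2u=\mathsf{diag}(q_i)$. Both $T_{ijk}:=\partial_k\tau^{ij}$ and $R_{ijk}:=\partial_{ijk}u$ are then symmetric, and
\[
\Xi=\sum_{i,j,k}(R_{ijk}+q_iT_{ijk})\big(2R_{ijk}+(q_i-q_j+2q_k)T_{ijk}\big).
\]
After averaging over permutations of $(i,j,k)$, the summand becomes
\[
2\left(R_{ijk}+\frac{q_i+q_j+q_k}3T_{ijk}\right)^2+\frac{T_{ijk}^2}{18}\left[(q_i-q_j)^2+(q_j-q_k)^2+(q_k-q_i)^2\right].
\]
Hence $\Xi\geq0$, which proves \eqref{eq:tensor}.

\smallskip
\emph{Step 2: density.} We show that any $f\in L^2$ which is orthogonal to all such $g$ is affine. By elliptic regularity, $f$ is smooth, and $f_1:=(A-1)f$ satisfies $Af_1=0$. Let $\chi$ be a standard cutoff at radius $L\geq1$. Since $\tau$ is bounded, $\Gamma(\chi)\leq C'/L^2$ and $|A\chi|\leq C'\one\{|x|\geq L\}$, where $C'$ denotes constants independent of $L$.

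Testing $Af_1=0$ against $\chi^6f_1$ gives $\E\chi^6\Gamma(f_1)\leq36\,\E\chi^4\Gamma(\chi)f_1^2$. The product rule then gives $\|(A-1)(\chi^4f_1)\|_2\leq C'\|\chi^2f_1\|_2$, so
\[
\|\chi^2f_1\|_2^2=\E[f\,(A-1)(\chi^4f_1)]\leq C'\|f\|_2\|\chi^2f_1\|_2.
\]
Thus $f_1\in L^2$, and letting $L\to\infty$ in the gradient estimate shows that $f_1$ is constant. The function $f_2:=f+f_1$ solves $Af_2=f_2$, and testing against $\chi^2f_2$ shows that $\E\Gamma(f_2)<\infty$. For $u=\chi f_2$, it follows that $(A-1)u\to0$ in $L^2$ as $L\to\infty$. Since $\E\tr(S^2)=\E[ug]=\E[Au\,(A-1)u]\to0$, we conclude that $\nabla^2f_2=0$.

\smallskip
\emph{Step 3: the facets.} Put $v_j=\langle b_j,v\rangle$, $w_j=\langle b_j,w\rangle$, $B_j=b_j^{\mathsf T}Bb_j$, and $\tau_j=b_j^{\mathsf T}\tau b_j$. Write $V_j'=\kappa\psi'(r_j)$ and $V_j''=\kappa^2\psi''(r_j)$. Since $b_j^{\mathsf T}B\tau^{-1}Bb_j\geq B_j^2/\tau_j$, inequality \eqref{eq:tensor} gives
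\[
\E g^2\geq\epsilon\E|w|^2+\sum_j\E\left[V_j''\left(w_j^2+B_j^2/\tau_j\right)\right].
\]
Integration by parts gives $\E[V_j'w_j]=\E[V_j''B_j]$, and hence
\[
\E[g\,\partial_vU]=\epsilon\E\langle v,w\rangle+\sum_jv_j\E\left[\left(V_j''-\frac{V_j'}{\ell_j}\right)w_j+\frac{V_j''B_j}{\ell_j}\right].
\]
The Stein identity gives $\E[V_j''\tau_j]=\ell_j\E V_j'+\E[r_j\psi'(r_j)]$. Let $J:=\E(\partial_vU)^2=\epsilon|v|^2+\sum_jv_j^2\E V_j''$. By the Cauchy--Schwarz inequality,
\[
\frac{(\E[g\,\partial_vU])^2}{\E g^2}\leq J-\sum_jv_j^2\left(\frac{\E V_j'}{\ell_j}-\frac{e_j}{\ell_j^2}\right),\qquad e_j:=\E\left[\frac{\psi'(r_j)^2}{\psi''(r_j)}+r_j\psi'(r_j)\right].
\]
The projection of $\partial_vU$ onto the affine functions is $\langle\Sig^{-1}v,x\rangle$. By Step~2, the supremum of the left-hand side over $g$ is at least $J-v^{\mathsf T}\Sig^{-1}v$. Therefore
\[
\sum_jv_j^2\left(\frac{\E V_j'}{\ell_j}-\frac{e_j}{\ell_j^2}\right)\leq v^{\mathsf T}\Sig^{-1}v.
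\]

Let $\kappa\to\infty$, in the original coordinates. The density and its moments converge to those of $\rho$ reweighted by $e^{-\epsilon|x|^2/2}$. The function $(\psi'^2/\psi''+r\psi')e^{-\psi}$ is bounded and vanishes at $\pm\infty$, so $e_j\to0$ by dominated convergence. Use $r_j$ as a coordinate in $\E V_j'$. Since $\int\psi'e^{-\psi}=1$, Fatou's lemma shows that $\liminf\E V_j'$ is at least the corresponding face integral of the limiting density. Letting $\epsilon\downarrow0$ now proves \eqref{eq:facet}.
\end{proof}

\subsection{Proof of the gradient-field result}

We use two further results. Given positive edge capacities on a connected graph with $d+1$ vertices, let $\cp(S)$ be the total capacity of the edges between $S$ and its complement. R\"acke \cite{racke} shows that there is a hierarchy of depth $D\leq C\log(d+1)$ with the following property. If $b$ is a signed measure on the vertices, with total mass zero and $|b(S)|\leq\cp(S)$ for every $S$ in the hierarchy, then $b$ is the divergence of a flow $\phi$ with $|\phi_e|\leq C\log^3(d+1)\cp(e)$.

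Secondly, every positive semidefinite matrix $\mathbf C$ is dominated by a diagonal matrix whose trace is at most twice the maximum of $\sigma^{\mathsf T}\mathbf C\sigma$ over sign vectors $\sigma$. This is the semidefinite dual of the little Grothendieck inequality; see \cite{nesterov}.

\begin{proof}[Proof of Theorem~\ref{thm:field}]
Write $t_e=x_u-x_v=\langle b_e,x\rangle$. Suppose first that each $V_e$ is piecewise affine, with finitely many pieces, on a compact interval, and is infinite elsewhere. Let $\sigma_e^\pm$ be the surface measures with density $\pi/|b_e|$ on the faces where $t_e$ equals its upper or lower limit. Denote their masses by $s_e^\pm$, and define
\[
\cp(e):=s_e^++s_e^-+\E|V_e'-\E V_e'|.
\]

\smallskip
\emph{Step 1: capacities bound roughness.} We have $\nabla\pi=-\sum_eb_e\zeta_e$, where $\zeta_e:=V_e'\pi+\sigma_e^+-\sigma_e^-$. Since $\nabla\pi$ has total mass zero, we may replace each $\zeta_e$ by $\zeta_e-\zeta_e(\R^d)\pi$. This measure has total variation at most $2\cp(e)$. Hence
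\begin{equation}\label{eq:cut}
a(z_S)\leq2\cp(S)
\end{equation}
for every non-empty proper vertex set $S$. In particular, the edges of positive capacity form a connected spanning graph.

\smallskip
\emph{Step 2: capacities bound variances.} For each non-flat edge, introduce a variable $y_e\geq V_e(t_e)$ and replace $V_e$ by $y_e$ in the potential. This gives a log-affine density on a polyhedron in dimension $d+N_0$, with marginal $\pi$. In Lemma~\ref{lem:facet}, the limits on $t_e$ have linear forms $\pm t_e$ and weights $s_e^\pm$. A piece of $V_e$ with slope $\alpha$ has linear form $\alpha t_e-y_e$, and its weight is the probability that $t_e$ lies in that piece.

Give the two limits the coefficients $\pm1/2$. Give each piece the value on it of $(\varsigma-\E\varsigma)/2$, where $\varsigma$ is the sign of $V_e'-\E V_e'$. The terms in $y_e$ cancel, and the weighted sum of the forms is $\cp(e)t_e/2$. Scaling these coefficients edge by edge, Lemma~\ref{lem:facet} gives
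\begin{equation}\label{eq:flow}
\Var_\pi\Big(\sum_e\phi_et_e\Big)\leq4(d+N_0)\qquad\text{whenever }|\phi_e|\leq\cp(e)\text{ for all }e.
\end{equation}

\smallskip
\emph{Step 3: the hierarchy.} Take R\"acke's hierarchy for these capacities. For a non-leaf set $P$, let $\Delta_P$ be the sum of $\cp(S)$ over its children, so that $\cp(P)\leq\Delta_P$. Define probability measures on the vertices by $\mu_{\{v\}}=\delta_v$ and $\mu_P=\Delta_P^{-1}\sum_S\cp(S)\mu_S$, where the sum is over the children of $P$. For $S$ with parent $P(S)$, put $\xi_S:=\langle\mu_S-\mu_{P(S)},x\rangle$. Telescoping gives $x=\sum_S\xi_Sz_S$.

For signs $\sigma_S$, let $b:=\sum_S\sigma_S\cp(S)(\mu_S-\mu_{P(S)})$. Let $R$ be a non-root set of the hierarchy. Only terms with $P(S)\supsetneq R$ contribute to $b(R)$, so
\[
|b(R)|\leq2\sum_{P\supsetneq R}\Delta_P\mu_P(R).
\]
If $S$ is the child of $P$ which contains $R$, then $\Delta_P\mu_P(R)=\cp(S)\mu_S(R)$. By induction, this is at most $\cp(R)$. Thus $|b(R)|\leq2D\cp(R)$. Routing $b$ and applying \eqref{eq:flow}, we obtain
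\[
\Var_\pi\Big(\sum_S\sigma_S\cp(S)\xi_S\Big)\leq C(d+N_0)\log^8(d+1).
\]
The little Grothendieck inequality now gives $\gamma_S\geq0$ such that the covariance of $\xi$ is at most $\mathsf{diag}(\gamma_S)$ and $\sum_S\gamma_S\cp(S)^2\leq C(d+N_0)\log^8(d+1)$. Hence $\Sig\preceq\sum_S\gamma_Sz_Sz_S^{\mathsf T}$, and the bound on $\lambda_\theta$ follows from \eqref{eq:cut} and \eqref{eq:sdp}.

\smallskip
\emph{Step 4: general potentials.} Approximate each $V_e$ from above by piecewise affine interpolants on compact intervals which exhaust the interior of its domain. Flat edges remain flat. By dominated convergence, the densities converge in $L^1$ and the covariances converge. Along a subsequence, the hierarchy is constant and the weights $\theta$ converge. Roughness is lower semicontinuous under $L^1$ convergence, so the inequality $\G_\theta\succeq\lambda\Sig$ passes to the limit.

\smallskip
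\emph{Step 5: implementation when $N_0=0$.} Order the vertices so that every set of the hierarchy is an interval. Store the slack of each constraint $x_u-x_v\leq c$ at the point $(u,v)$ of a planar $k$-d tree. This structure supports addition and minimisation over a rectangle in $O(\sqrt N)$ operations. Finding the chord in direction $z_S$, and shifting along it, involves only $S\times S^{\mathrm c}$ and $S^{\mathrm c}\times S$, which form at most four rectangles.

Along the chord, the update is a mixture of a truncated exponential law and two atoms. In the interior, $p_S$ and $h$ do not depend on the state. On the facet of a constraint $(u,v)$, $h=0$ and $p_S\propto\theta_S/a(z_S)$ over the at most $2D$ sets which separate $u$ from $v$. The state is recovered from the accumulated shifts when required.
\end{proof}

\section{Discussion}\label{sec:discussion}

For log-concave targets, the best warm-start rate of reversible coordinate-wise sampling is determined, up to logarithms, by the covariance and the mean conditional variances, once informed scans are allowed. Both quantities are averages under the target, so rare regions of extreme curvature have little effect on them. Proposition~\ref{prop:separation} shows that no such conclusion holds for fixed scans.

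Our bounds count one-dimensional updates. For uniform laws on polytopes, the informed selection adds only a table look-up. For a general potential, it needs the current partial derivatives in all directions. These are cheap to maintain in sparse models, but may cost a full gradient in dense ones. The results do not cover multivariate blocks or coordinate ascent variational inference.

We have also taken the tuning as given. Remark~\ref{rem:robust} shows that constant-factor upper estimates of the roughness suffice, but we have not bounded the cost of learning them, the covariance, or the hierarchy in Theorem~\ref{thm:field}. Finally, the number of iterations depends polylogarithmically on the warmness $\omega$, while our bound on the expected number of updates is linear in $\omega$. The entropy contraction of \cite{alz,power} and the spectral gap of \cite{kv} therefore remain stronger in their dependence on the initial law. It would be useful to have an annealing scheme which supplies both the warm start and the tuning at comparable cost.

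\end{document}
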